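# Randomized Verification for Conformal Prediction: From Factor Two to the Golden Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrating a conformal predictor on ranked candidate pools requires paid checks of individual candidates. Yu, Gu, Partovi Nia and Asgharian (2026) recover a finite conformal threshold $q$ with at most $(2-1/m)W$ checks. Here $W$ is the minimum prefix certificate cost, and $q$ is the $m$th largest score. Their factor is optimal for deterministic policies that check candidates in rank order. We lower its leading constant from $2$ to the golden ratio $\varphi\approx1.618$. At coverage 80% or higher, and for every $\varepsilon>0$, a randomized policy that may skip ranks always returns $q$ and has expected cost at most $(\varphi+\varepsilon)W+O_\varepsilon(q)$. No smaller constant is possible, and both randomization and skipping are needed. For randomized policies that keep rank order, the optimal factor is exactly $2-2/(m+1)$.

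## 1 INTRODUCTION

Conformal prediction turns a score into prediction sets with coverage at least $1-\alpha$ by taking a quantile of calibration scores (Angelopoulos and Bates, 2023). When the set must contain one acceptable candidate from a ranked list, the score is the rank of the first acceptable candidate (Fisch et al., 2021; Quach et al., 2024). Each score is then the result of a search, and each step of that search may need a human judgment or an expensive computation.

Yu et al. (2026) showed that the quantile can be recovered exactly without finishing these searches. Their *rank-layer* policy advances all unfinished searches together. Their main theorem bounds its cost by $(2-1/m)W$, where $W$ is the cost of the cheapest sufficient collection of prefixes. They prove a matching lower bound for deterministic policies that read each list in order. That bound leaves randomized and out-of-order policies open.

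Retrieval shows where the factor two comes from. Suppose many questions have their first relevant passage at the threshold depth, and about as many have it slightly earlier. The first group may suffice to establish the threshold, but rank-layer reads both groups almost to the same depth. For a question in the second group, it is enough to find *some* relevant passage before the threshold, and a random reading order can find one sooner. That order must still favor early ranks, because most questions may be answered near the top of the list. Balancing these two demands produces the golden ratio.

The table summarizes the optimal worst-case ratios of expected cost to $W$, for finite thresholds and $\alpha\le1/5$.

| | Rank order | Any order |
|---|---|---|
| Deterministic | $2-\frac1m$ (Yu et al., 2026) | $2-\frac1m$ (Theorem 4) |
| Randomized | $2-\frac2{m+1}$ (Theorems 1, 4) | $\varphi+o(1)$ as $m\to\infty$ (Theorems 3, 4) |

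The last entry concerns pools of equal size, for which we also obtain a factor below $1.883$ at every $m$ (Theorem 2). For arbitrary pools, the factor $\varphi+\varepsilon$ holds with an additive term $O_\varepsilon(q)$ that does not depend on the sample size.

Yu et al. also ask for a schedule that adapts to an unknown threshold regime, since verifying one example at a time can be much cheaper than rank-layer when the threshold is infinite. Our basic procedure keeps their factor $2-1/m$ and never costs more than one-at-a-time verification (Proposition 1).

## 2 PROBLEM SETUP

**Pools and scores.** We use the model of Yu et al. (2026). There are $n$ calibration pools. Pool $i$ has a known size $K_i\ge0$ and hidden verdicts $z_{i1},\ldots,z_{iK_i}\in\{0,1\}$, any number of which may be positive. Its score is $\kappa_i=\min\{j:z_{ij}=1\}$, with $\min\varnothing=\infty$. For $1/(n+1)\le\alpha<1$, put

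$$
k=\lceil(n+1)(1-\alpha)\rceil,\qquad m=n-k+1,\qquad s=\min\{k,m\}.
$$

The conformal threshold $q$ is the $k$th smallest score, or equivalently the $m$th largest. Note that $\alpha\le1/5$ implies $k\ge4m$.

**Policies and cost.** A query reveals one verdict at unit cost, and $T$ denotes a policy's total cost. A *prefix policy* queries each pool in rank order. We consider only *exact* policies, which return $q$ on every verdict table and for every outcome of their random choices. They therefore have the prediction sets and coverage of complete verification. Expectations are over the policy's randomness, with the table fixed.

**The benchmark.** We use two results of Yu et al. (2026, Theorems 1 and 2 and Appendix A.5). First, observed verdicts determine a finite threshold $q$ if and only if they contain

- $k$ *upper witnesses*: pools with a verified positive at rank at most $q$;
- $m$ *lower witnesses*: pools whose existing ranks below $q$ are all verified negative.

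For $q=\infty$, the second condition alone is necessary and sufficient. Such a collection of verdicts is a *certificate*.

Second, for finite $q$, the cheapest certificate made of prefixes costs

$$
W=\min_{A,D}\Big\{\sum_{i\in A}\kappa_i+\sum_{i\in D\setminus A}d_i\Big\},\qquad d_i=\min\{K_i,q-1\}. \tag{1}
$$

The minimum is over *feasible pairs*: sets $A\subseteq\{i:\kappa_i\le q\}$ and $D\subseteq\{i:\kappa_i\ge q\}$ with $|A|=k$ and $|D|=m$. We measure every policy against this same $W$.

Write $c_i=\min\{\kappa_i,K_i\}$, $w_i=\min\{c_i,q\}$ and $T^+=\sum_iw_i$. Thus $T^+$ is the cost of running rank-layer to the end of layer $q$. Throughout, $\varphi=(1+\sqrt5)/2$, so $\varphi-1=1/\varphi$ and $1/\varphi+1/\varphi^2=1$.

## 3 SHORT-CIRCUIT AND OUT-OF-ORDER VERIFICATION

Our policies save work in two ways. They leave pools unopened, and they change the order of queries within a pool.

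### 3.1 Short-circuit calibration

To rule out a depth $b$, it suffices to find $m$ pools whose scores exceed $b$. The rest of that layer can be skipped.

> **Algorithm 1 (Short-circuit calibration).** The input is a list of $k+m-1$ pools and the quotas $k,m$.
>
> For each level $b=1,\ldots,\max_iK_i$:
> 1. Visit the pools from the start of the list. For each, decide whether $\kappa_i\le b$, extending its verified prefix only as far as needed.
> 2. Once $k$ answers at this level are yes, return $b$. Once $m$ are no, go to the next level.
>
> If the loop ends, return $\infty$.

Each level reaches exactly one quota, and it reaches the first exactly when $q\le b$. The algorithm is therefore exact.

We compare it with *Serial*, the baseline of Yu et al. that finishes each pool before opening the next. In the following statement, every policy also halts as soon as it holds a certificate.

**Proposition 1 (No loss against Serial).** *List pools of size zero first. On every table, including those with $q=\infty$, Algorithm 1 makes a subset of the queries that Serial makes on the same list. If $q<\infty$, it makes at most $m-1$ more queries than rank-layer, and*

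$$
T\le T^+\le\Big(1+\frac{m-1}{s}\Big)W .
$$

For $k\ge m$, the last factor is $2-1/m$. Appendix A.2 contains the proof.

### 3.2 Testing a pool out of order

The next lemma gives a random order that delays early ranks by a bounded factor and brings late ranks forward.

**Lemma 1 (Golden order).** *For every integer $h\ge1$ there is a random ordering of $\{1,\ldots,h\}$ in which each $y$ has expected position at most*

$$
\min\Big\{\varphi y-\frac25,\ \frac h\varphi+\frac35\Big\}.
$$

Consider a pool whose ranks $1,\ldots,b$ are known to be negative, and let $v>b$.

- The *probe* queries rank $v$, if it exists.
- The *scan* queries ranks $b+1,\ldots,v-1$ in a fresh golden order. It skips ranks that do not exist and stops at the first positive it meets.
- A *test from $b$ to $v$* makes the probe and then, unless the probe is positive, runs the scan.

A test decides whether $\kappa_i\le v$. If the answer is no, it has queried exactly the ranks that a prefix search would have queried. If the answer is yes, it obeys two bounds at once.

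**Lemma 2 (Cost of a positive test).** *Suppose $b<\kappa_i\le v$, and either $b\ge2$ or $v=b+1$. Reading ranks $1,\ldots,b$ and then testing from $b$ to $v$ has expected cost at most*

$$
\min\Big\{\varphi\kappa_i-\frac35,\ \ \frac v\varphi+\frac95+(b-2)_+\Big\}. \tag{2}
$$

*When $\kappa_i<v$, this holds even if the scan is run after a positive probe.*

We use the first bound for pools that a minimum certificate needs, and the second for pools it omits. The policy does not have to know which pools are which. Both lemmas are proved in Appendix A.4.

## 4 VERIFICATION COMPLEXITY

We first determine the optimal ratio for randomized prefix policies. We then allow out-of-order queries and prove matching lower bounds.

### 4.1 Two phases attain the optimal randomized prefix ratio

The *two-phase policy* runs rank-layer until $k-s$ positives have appeared, returning $\infty$ if they never do. It sets those pools aside. It then runs Algorithm 1 on the other $m+s-1$ pools, in uniformly random order and with quotas $s,m$, reusing known verdicts.

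**Theorem 1 (Optimal randomized prefix ratio).** *Let $1\le k\le n$ and $q<\infty$. The two-phase policy has $T\le T^+$ on every run, and*

$$
\mathbb E[T]\le\Big(1+\frac{m-1}{s+1}\Big)W .
$$

*For $k\ge m$, this factor is $2-2/(m+1)$.*

For $k\ge m$, every run therefore satisfies the bound of Yu et al., and the expected factor is strictly smaller whenever $m\ge2$.

**Why the first phase is needed.** Algorithm 1 never opens a pool that comes after all the pools of some certificate. Removing the $k-s$ easiest pools shortens the remaining certificate, which makes this event more likely. Appendix A.3 gives the proof.

### 4.2 Out-of-order tests give a uniform constant below two

Run Algorithm 1 on a uniformly random list of all $n$ pools, with one change. When a pool is first visited at a level $b\ge3$, read its ranks $1$ and $2$ in order. If no positive appears, test it from $2$ to $b$.

**Theorem 2 (Explicit bound at every sample size).** *Suppose $q<\infty$, $k\ge4m$, and $K_i\ge q$ for all $i$, as holds for pools of equal size. Then this policy satisfies*

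$$
\mathbb E[T]\le\Big(\varphi+\frac{\ln2}{\varphi^2}\Big)W<1.883\,W .
$$

The term $\varphi^{-2}\ln2$ pays for pools that are opened before the level reaches their score. These pools gain nothing from the golden order (Appendix A.5).

### 4.3 Sampling ahead attains the golden ratio

To remove that term, we let a small random sample of pools run ahead and use it to jump close to the threshold. Define

$$
F(v)=\#\{i:\kappa_i\le v\},\qquad u(b)=\#\{i:c_i>b\}.
$$

> **Algorithm 2 (Scouted calibration).** The parameter is an integer $L\ge2$. Mark each pool as a *scout* independently with probability $L^{-2}$. Start at base $b=0$.
>
> While $b<\max_iK_i$, perform the following round.
> 1. If $b<2$, set $v=b+1$. Otherwise, read each scout in order through rank $\min\{c_i,Lb\}$. Let $v$ be the least integer in $(b,Lb]$ satisfying
> $$F(b)+L^2\,\#\{\text{scouts } i:b<\kappa_i\le v\}\ \ge\ k-u(b)/L^3, \tag{3}$$
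> and set $v=b+1$ if there is none.
> 2. Test every pool with $c_i>b$ from $b$ to $v$. This reveals $F(v)$ and $u(v)$. If $F(v)<k$, set $b=v$ and start the next round.
> 3. Otherwise, scan the pools whose probes were positive, one at a time. Return $v$ as soon as $m$ of the $n$ pools have all existing ranks below $v$ verified negative.
> 4. If this never happens, query all remaining ranks below $v$ in the tested pools. Return the least $r>b$ with $F(r)\ge k$.
>
> If the loop ends, return $\infty$.

Every base satisfies $F(b)<k$, so the output is $q$ however the scouts are drawn. A poor sample affects only the cost.

**Theorem 3 (Golden-ratio bound).** *Suppose $q<\infty$ and $k\ge m$, with arbitrary pool sizes. Put $\sigma=0$ if $k\ge4m$, and $\sigma=2/q$ otherwise. Algorithm 2 satisfies*

$$
\mathbb E[T]\le\Big(\varphi+\sigma+\frac5L\Big)W+9L^6\sqrt{qW}. \tag{4}
$$

The proof is in Appendix A.6. There are two consequences for $k\ge4m$.

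First, $9L^6\sqrt{qW}\le W/L+21L^{13}q$. For $0<\varepsilon\le1$, the choice $L=\lceil6/\varepsilon\rceil$ therefore gives

$$
\mathbb E[T]\le(\varphi+\varepsilon)W+O(\varepsilon^{-13})\,q .
$$

Second, pools of equal size have $W\ge mq$, by (8) below. Taking $L=1+\lceil m^{1/14}\rceil$ then gives

$$
\mathbb E[T]\le\big(\varphi+O(m^{-1/14})\big)W .
$$

### 4.4 Sharpness

**Theorem 4 (Matching lower bounds).** *Fix $n$ and $k$. For an exact policy, let $\rho$ be the supremum of $\mathbb E[T]/W$ over tables with equal pool sizes and finite threshold.*

1. *Every deterministic policy, prefix or not, has $\rho\ge1+(m-1)/s$.*
2. *Every randomized prefix policy has $\rho\ge1+(m-1)/(s+1)$.*
3. *If $k>\varphi m$, every randomized policy has $\rho\ge\varphi-O(1/m)$, with an absolute implied constant.*

For $k\ge m$ these tables have $W\ge mq$, so an additive allowance $Cq$ lowers each bound by at most $C/m$. Hence $\varphi$ is the optimal leading constant. No leading constant below $2$ is possible if either randomization or out-of-order queries are forbidden. Appendix A.7 gives the constructions.

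**Where the golden ratio comes from.** A minimum certificate can omit about one pool for each pool of score $q$ that it uses. To reach ratio $\rho$, a policy can afford about $(\rho-1)q$ on an omitted pool and $\rho y$ on a needed pool of score $y$. Any ordering of $q$ ranks has average position about $q/2$. This suggests the condition

$$
\int_0^1\min\{\rho x,\rho-1\}\,dx=\frac{\rho^2-1}{2\rho}\ge\frac12,
$$

which is equivalent to $\rho\ge\varphi$.

## 5 RELATED WORK

**Partial verification.** The model, the benchmark $W$, and the overlap count in Appendix A.1 are due to Yu et al. (2026). Our first two lower bounds adapt their construction with easy and hard pools. They also compute the expected cost of rank-layer under a random visitation order, where randomness affects only the last layer. To our knowledge, their Theorem 3 is the best previous guarantee for this problem. Kuboyama (2026) compares acquisition cost with certificate size for a different task, choosing among selective classifiers.

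**Selection under uncertainty.** Charikar et al. (2002) measure query algorithms against the cheapest proof of the answer. Feder et al. (2003) and Gupta et al. (2016) study selection among values known only up to intervals. Megow et al. (2017) show that randomization beats the deterministic factor two for spanning trees under uncertainty.

**Search and sampling.** Kirkpatrick (2009) and McGregor et al. (2009) interleave searches of unknown depth in order to find targets, without having to certify a quantile. Three of our tools are classical. Short-circuit evaluation in random order is standard for decision trees (Saks and Wigderson, 1986). Choosing a conservative pivot from a sample follows Floyd and Rivest (1975). Specifying a random search order by its expected search times is familiar from filter ordering and search games (Condon et al., 2009; Hellerstein and Lidbetter, 2023).

## 6 DISCUSSION

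The factor two in exact calibration persists under deterministic policies and under prefix policies. Once both restrictions are removed, the optimal leading constant at high coverage is $\varphi$, and the prediction sets are unchanged.

**Limitations.** Our results are worst-case guarantees for unit costs and error-free verdicts, and we report no experiments. On their main benchmarks, Yu et al. already observe mean ratios of 1.02–1.07 for rank-layer. The error term in Theorem 3 is not optimized, and Theorems 1 and 2 give better bounds at practical sample sizes. The exact unrestricted randomized ratio for fixed $m$ remains open. Finally, $W$ is a lower bound only for prefix policies. We make no claim against the smaller unrestricted certificate cost.

## A PROOFS

### A.1 Certificate overlap

Let $q<\infty$, and let $(A,D)$ minimize (1). Following Yu et al., put

$$
t=|A\cap D|,\qquad a=\#\{i\in D\setminus A:K_i\ge q\}\le m-t .
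$$

Let $O$ be the set of *omitted* pools, those outside $A\cup D$. Since $k+m=n+1$, we have $1\le t\le s$ and $|O|=t-1$.

Pools in $A\cap D$ have score $q$. On $D\setminus A$, we have $w_i=d_i+1=q$ if $K_i\ge q$, and $w_i=d_i$ otherwise. Therefore

$$
\sum_{i\in A\cup D}w_i=W+a,\qquad T^+\le W+a+(t-1)q,\qquad W\ge\max\{k,\ tq+a(q-1)\}. \tag{5}
$$

For $q\ge2$, it follows that

$$
T^+-W\le a+(t-1)q=\frac{m-1}m(tq+a)-\frac{(m-t)q-a}m\le\frac{m-1}mW. \tag{6}
$$

For $q=1$, we have $T^+\le n$ and $W=k$. Also, $a+(t-1)q\le2(m-1)$ when $q\le2$. Hence

$$
T^+\le\Big(1+\frac{m-1}s\Big)W\ \text{ always},\qquad T^+\le\frac32W\ \text{ if } q\le2 \text{ and } k\ge4m. \tag{7}
$$

Finally, suppose $k\ge m$ and every $K_i\ge q$. Let $\Sigma$ be the sum of the $k-m$ smallest scores. The $k-t$ scores in $A\setminus D$ sum to at least $\Sigma+(m-t)$. The rest of (1) equals $tq+(m-t)(q-1)$. Thus

$$
W\ge mq+\Sigma. \tag{8}
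$$

### A.2 Comparison with Serial and rank-layer

*Proof of Proposition 1.* Consider first the levels $b<q$, which exist only if $q\ge2$. Let $i^*$ be the $m$th pool in the list with score at least $q$. These levels visit no pool after $i^*$, and they read at most $\min\{K_{i^*},q-1\}$ ranks of $i^*$. If $K_{i^*}=0$, they make no queries.

Suppose $K_{i^*}>0$. One of Serial's $m$ lower witnesses is $i^*$ or a later pool. That pool is nonempty, so Serial has queried it. Serial has therefore finished every pool before $i^*$ and read at least $\min\{K_{i^*},q-1\}$ ranks of $i^*$. This argument includes the case $q=\infty$.

If $q<\infty$, level $q$ visits no pool after the $k$th pool with score at most $q$. To obtain $k$ upper witnesses, Serial finishes that pool and all earlier ones. This proves the inclusion.

For finite $q$, Algorithm 1 reads only prefixes and never passes rank $q$. So $T\le T^+$, and (7) applies.

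The lower witnesses are in place when level $q$ starts, so the algorithm halts at its $k$th positive. Rank-layer also makes $k$ positive queries, and it makes every negative prefix query below rank $q$. Algorithm 1 makes at most $m-1$ negative queries at rank $q$, because at most $m-1$ scores exceed $q$. This gives the comparison with rank-layer. ∎

### A.3 The randomized prefix ratio

*Proof of Theorem 1.* Let $E$ be the set removed in the first phase. Let $x$ be its largest score, with $x=0$ if $E$ is empty. Rank-layer finds positives in order of score, so $E$ holds $k-s$ smallest scores. Hence $q$ is the $s$th smallest remaining score, and the policy is exact.

The first phase reads at most $x\le q$ ranks of each pool. The second never passes rank $q$. Pool $i$ therefore costs at most $w_i$, and $T\le T^+$. Put $\gamma=(m-1)/(s+1)$. We prove $\mathbb E[T]-W\le\gamma W$ in four cases.

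*Case 1: $k\le m$ and $q=1$.* There is no first phase, and $W=k$. Fix $k$ pools of score $1$. A pool of larger score is queried only if it precedes one of them, which has probability $k/(k+1)$. There are at most $m-1$ such pools, so $\mathbb E[T]\le k+\gamma k$.

*Case 2: $k<m$ and $q\ge2$.* Here $\gamma\ge(m-1)/m$, so (6) suffices.

*Case 3: $k>m$ and $x=q$.* The order statistics with indices $k-m,\ldots,k$ all equal $q$. Thus $W\ge\sum_{i\in E}\kappa_i+mq\ge(m+1)q$. Also $T\le\sum_{i\in E}\kappa_i+(2m-1)q$. Hence $T-W\le(m-1)q\le\gamma W$.

*Case 4: $k\ge m$, $q\ge2$ and $x<q$.* Now $D\cap E=\varnothing$, and we may assume $E\subseteq A$. Indeed, if $i\in E\setminus A$, then $|A\setminus D|\ge k-m=|E|$ gives some $j\in A\setminus(D\cup E)$. Replacing $j$ by $i$ does not increase (1).

In the second phase, every level below $q$ ends by the last pool of $D$. Level $q$ ends by the last pool of $A\setminus E$. The union of these two sets has $p=2m-t$ elements. An omitted pool follows all of them with probability $1/(p+1)$, and it then costs at most $x$. By (5),

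$$
\mathbb E[T]-W\le a+\frac{(t-1)p}{p+1}\,q+\frac{t-1}{p+1}\,x. \tag{9}
$$

The sets $D\setminus A$, $A\setminus(D\cup E)$, $A\cap D$ and $E$ contribute at least $a(q-1)$, $m-t$, $tq$ and $x$ to (1), respectively. Since $q\ge2$ and $m-t\ge a$,

$$
W\ge2a+tq+x. \tag{10}
$$

Since $t\le m$,

$$
\frac{t-1}{p+1}\le\gamma,\qquad \frac{(t-1)p}{t(p+1)}=1-\frac{2m}{t(2m+1-t)}\le1-\frac{2m}{m(m+1)}=\gamma .
$$

A termwise comparison of (9) and (10) finishes the proof if $a=0$. It also does so if $m\ge3$, because then $\gamma\ge1/2$. The only remaining possibility is $m=2$ and $t=a=1$. There (9) is at most $1$, while $W\ge4$ and $\gamma=1/3$. ∎

### A.4 The golden order

We use the following case of Rado's theorem (Rado, 1952). Let $g(1)\le\cdots\le g(h)$ satisfy $\sum_{y\le j}g(y)\ge j(j+1)/2$ for all $j$, with equality at $j=h$. Then $g$ is a convex combination of permutations of $(1,\ldots,h)$. In other words, $g$ is the vector of expected positions in some random ordering.

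*Proof of Lemma 1.* Let $g_\theta(y)=\min\{\varphi y-\frac25,\theta\}$ and $\theta_0=h/\varphi+\frac35$. By concavity, $g_{\theta_0}(y)$ is at least the average of $g_{\theta_0}$ on $[y-\frac12,y+\frac12]$. Using $\varphi/2\ge4/5$ and $\varphi^{-1}-\varphi^{-3}/2=1/2$, we get

$$
\begin{aligned}
\sum_{y=1}^hg_{\theta_0}(y)&\ge\int_0^h\min\Big\{\varphi x+\frac25,\ \theta_0\Big\}dx\ \ge\ h\theta_0-\frac{(\theta_0-2/5)^2}{2\varphi}\\
&=\frac{h^2}2+\Big(\frac35-\frac1{5\varphi^2}\Big)h-\frac1{50\varphi}\ \ge\ \frac{h^2}2+0.52h-0.02\ \ge\ \frac{h(h+1)}2 .
\end{aligned}
$$

By continuity, some $\theta\in[0,\theta_0]$ makes the sum exactly $h(h+1)/2$.

The difference $g_\theta(y)-y$ is nonnegative for $1\le y\le\theta$ and negative for $y>\theta$. Its total is zero, so all its initial partial sums are nonnegative. Since $g_\theta$ is nondecreasing, Rado's theorem applies to it. ∎

*Proof of Lemma 2.* If $\kappa_i=v$, the cost is $b+1$. Both bounds hold, because

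$$
b+1\le\kappa_i\le\varphi\kappa_i-\frac35,\qquad b+1\le\min\{v,3\}+(b-2)_+\le\frac v\varphi+\frac95+(b-2)_+ .
$$

If $\kappa_i<v$, then $v>b+1$ and so $b\ge2$. The scan ends no later than its query to rank $\kappa_i$. By Lemma 1 with $h=v-b-1$, the expected total cost is at most

$$
b+1+\varphi(\kappa_i-b)-\frac25=\varphi\kappa_i-\frac b\varphi+\frac35 .
$$

It is also at most

$$
b+1+\frac{v-b-1}\varphi+\frac35=\frac v\varphi+\frac{b-2}{\varphi^2}+\Big(\frac2{\varphi^2}+\frac85-\frac1\varphi\Big).
$$

Now $2/\varphi>6/5$, and the last bracket is less than $1.75$. This gives (2). ∎

### A.5 The explicit bound

*Proof of Theorem 2.* If $q\le2$, no test is used and (7) suffices. Assume $q\ge3$. Index the pools so that $\kappa_1\ge\cdots\ge\kappa_n$. This indexing is fixed and separate from the random list.

We show that, apart from a total of $mq$, the expected cost can be assigned to the indices $m+j$ with $j\ge1$, so that index $m+j$ receives at most

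$$
\min\Big\{\varphi\kappa_{m+j}-\frac35,\ \ \frac q\varphi+\frac95+\frac m{m+j}\cdot\frac q{\varphi^2}\Big\}. \tag{11}
$$

*Scores below $q$.* Let $i=m+j$ have $\kappa_i<q$. Suppose pool $i$ is visited at a level below $\kappa_i$. Then fewer than $m$ of the pools $1,\ldots,i-1$ precede it in the list. This has probability at most $m/(m+j)$, and the pool then costs at most $\kappa_i\le q/\varphi+q/\varphi^2$.

Otherwise, the pool is never visited or is first visited at a level in $[\kappa_i,q]$. Given the list, its expected cost is at most $\min\{\varphi\kappa_i-\frac35,\ q/\varphi+\frac95\}$. This is immediate if $\kappa_i\le2$, and otherwise follows from Lemma 2 with $b=2$. Together with $\kappa_i\le\varphi\kappa_i-\frac35$, the two cases give (11).

*Scores at least $q$.* Suppose there are $m+j_0$ such pools. The first $m$ of them in the list cost at most $mq$ in total. None of the other $j_0$ is visited before level $q$. Each costs at most $3$ if its score equals $q$, and at most $q$ otherwise.

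At most $m-1$ scores exceed $q$. So each of these $j_0$ relative positions holds a score above $q$ with probability at most $m/(m+j_0)$. Assign the positions to the indices $m+1,\ldots,m+j_0$, all of which have score $q$. Since $3\le q/\varphi+\frac95$ and $q\le\varphi q-\frac35$, bound (11) holds again.

*Summation.* Use the second bound in (11) for $j\le m-1$, and the first for the remaining $k-m$ indices. Since $\sum_{j=1}^{m-1}1/(m+j)\le\ln2$,

$$
\mathbb E[T]\le\Big(\varphi+\frac{\ln2}{\varphi^2}\Big)mq+\varphi\Sigma+\frac95(m-1)-\frac35(k-m).
$$

The last two terms have a negative sum when $k\ge4m$. The theorem now follows from (8). ∎

### A.6 The golden-ratio bound

We count the scouting queries of step 1 separately. Steps 2–4 make no use of those verdicts, so a verdict needed in both places is charged twice. We first analyze steps 2–4 for a fixed sequence of depths.

**Lemma 3 (Cost of a fixed schedule).** *Let $3\le q<\infty$ and $k\ge m$. Suppose the rounds follow a fixed sequence $0=b_0<b_1<\cdots<b_J=q$ with $b_1=1$ and $b_2=2$. Let $\beta_i$ be the largest $b_j$ strictly below $\min\{\kappa_i,q\}$. Then steps 2–4 have expected cost at most*

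$$
(\varphi+\sigma)W+\sum_{i\in O}(\beta_i-2)_+ .
$$

*Proof.* At least $m$ scores are at least $q$, so the last round returns in step 3.

A pool with $\kappa_i<q$ pays for ranks $1,\ldots,\beta_i$ and then for one positive test, ending at some $v\le q$. It can be scanned in step 3 only if $v=q>\kappa_i$. By Lemma 2, its expected cost is at most

$$
\min\Big\{\varphi\kappa_i-\frac35,\ \ \frac q\varphi+\frac95+(\beta_i-2)_+\Big\}. \tag{12}
$$

Now consider $H=\{i:\kappa_i\ge q\}$. Let $b=b_{J-1}$, and let $g\le m-1$ be the number of scores above $q$. Each of those $g$ pools costs $w_i\le q$ and is a lower witness after step 2. A pool of score $q$ costs $b+1$ if it is not scanned, and $w_i=q$ if it is. At most $m-g$ pools of score $q$ are scanned. The cost on $H$ is therefore at most

$$
\sum_{\kappa_i>q}w_i+(m-g)q+(|H|-m)(b+1)\ \le\ \sum_{i\in D}w_i+|H\setminus D|\,(b+1).
$$

The inequality holds because the first two terms are the sum of the $m$ smallest values of $w_i$ on $H$.

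We may thus charge $w_i$ to each $i\in D$, and $b+1$ to each $i\in H\setminus D$. The latter charge satisfies (12), by the case $\kappa_i=v=q$ of Lemma 2. So every pool outside $D$ is charged at most (12).

Since $q\ge3$, we have $w_i\le\frac32d_i\le\varphi d_i$ on $D\setminus A$. Use the first bound of (12) on $A\setminus D$ and the second on $O$. The total is at most

$$
tq+\frac{(t-1)q}\varphi+\varphi\sum_{i\in D\setminus A}d_i+\varphi\sum_{i\in A\setminus D}\kappa_i+\Big[\frac95(t-1)-\frac35(k-t)\Big]+\sum_{i\in O}(\beta_i-2)_+ .
$$

The first four terms sum to at most $\varphi W$. The bracket is negative if $k\ge4m$. In every case it is at most $2t\le2W/q$. ∎

*Proof of Theorem 3.* By (7), $T^+\le2W$. If $q\le2$, no scouting takes place and $T\le T^+\le(\varphi+\sigma)W$, again by (7). Assume $q\ge3$.

*Scouting cost.* Every base is below $q$, so no scout is read beyond rank $Lq$. The expected cost of step 1 is at most

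$$
L^{-2}\sum_i\min\{c_i,Lq\}\le T^+/L\le2W/L. \tag{13}
$$

*Sampling error.* Let $N=\#\{i:c_i>q/L^2\}$. Each such pool contributes at least $q/L^2$ to $T^+$, so

$$
N\le2L^2W/q. \tag{14}
$$

Write $\widehat F_b(v)$ for the left side of (3). Let $\Delta$ be the maximum of $|\widehat F_b(v)-F(v)|$ over integers $b,v$ with $q/L^2\le b<v\le q$.

Sort by score the pools with $q/L^2<\kappa_i\le q$. There are at most $N$ of them. Let $\xi_1,\xi_2,\ldots$ be their scout indicators. The sums $M_j=\sum_{l\le j}(L^2\xi_l-1)$, with $M_0=0$, form a martingale whose final variance is at most $NL^2$. Each error in the definition of $\Delta$ is a difference of two of these sums. Doob's $L^2$ inequality gives

$$
\mathbb E[\Delta]\le2\,\mathbb E\max_j|M_j|\le4L\sqrt N\le4\sqrt2\,L^2\sqrt{W/q}. \tag{15}
$$

Now condition on the scouts. The functions $F$ and $u$ depend only on the table, so the sequence of depths is fixed and independent of the scan orders. Call a base $b$ of this sequence *bad* if $2\le b<q\le Lb$ and $v=q$ violates (3). From any base that is not bad, the algorithm chooses $v\le q$.

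*Case 1: some base is bad.* Let $b$ be the first bad base. Since $F(q)\ge k$ and $b\ge q/L$, we have $u(b)<L^3\Delta$. Also $t\le u(b)$, because the pools of $A\cap D$ have $c_i=q>b$.

If the sequence ends at $q$, Lemma 3 bounds the expected cost of steps 2–4 by $(\varphi+\sigma)W+q\,u(b)$.

Otherwise, the last round goes from a base $b'\ge b$ to some $v$ with $q<v\le Lq$. The earlier rounds are those of the schedule obtained by replacing $v$ with $q$, so they satisfy the same bound. The last round makes at most $u(b')v\le Lq\,u(b)$ queries.

Either way, the expected cost of steps 2–4 is at most

$$
(\varphi+\sigma)W+(L+1)L^3q\Delta. \tag{16}
$$

*Case 2: no base is bad.* The sequence ends at $q$, so Lemma 3 applies. Put $b^\circ=\max\{2,\lceil q/L\rceil\}$. Omitted pools with $\beta_i\le b^\circ$ contribute at most $tq/L\le W/L$ to the sum in that lemma. If no base exceeds $b^\circ$, there is no other contribution.

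Otherwise, let $v<q$ be the first base above $b^\circ$. Its predecessor $b$ satisfies $2\le b\le b^\circ$. We claim that $v$ satisfied (3) at base $b$. If it did not, then no integer in $(b,Lb]$ did, and $v=b+1$. This forces $b=b^\circ$, so $q\le Lb$ and $b$ is bad, a contradiction.

Since $b\ge v/L>q/L^2$, we have $u(b)\le N$ and $|\widehat F_b(v)-F(v)|\le\Delta$. By (3) and (14),

$$
k-F(v)\le\frac{u(b)}{L^3}+\Delta\le\frac{2W}{Lq}+\Delta .
$$

An omitted pool with $\beta_i>b^\circ$ has score above $v$. So do the $m$ pools of $D$. There are thus at most $n-F(v)-m<k-F(v)$ such omitted pools, and each contributes at most $q$. The expected cost of steps 2–4 is at most

$$
(\varphi+\sigma)W+3W/L+q\Delta. \tag{17}
$$

*Conclusion.* Both (16) and (17) are at most $(\varphi+\sigma+3/L)W+\frac32L^4q\Delta$. Average over the scouts using (15), and add (13). Since $6\sqrt2<9$, this gives (4). ∎

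### A.7 Lower bounds

*Proof of Theorem 4.* All pools below have size $q$. An *easy* pool has a positive at rank $1$. For randomized policies we draw the table at random and use $\rho\ge\mathbb E[T]/\mathbb E[W]$, with both expectations now including the table. As in Yao (1977), it suffices to bound $\mathbb E[T]$ with the policy's random choices fixed.

*Part 1.* If $k<m$, take $q=1$. Answer the first $m-1$ distinct queries negatively and the rest positively. The policy must make all $n$ queries, while $W=k$.

If $k\ge m$, take $q\ge2$, with $k-m$ easy pools and $2m-1$ hard pools. Every hard pool has a positive at rank $q$. Call a hard pool *completed* once all its ranks below $q$ have been queried. Answer queries to those ranks negatively, with one exception: for the first $m-1$ pools to be completed, the completing query is positive.

When the policy stops, set the unqueried hard ranks below $q$ to zero. At most $k-1$ scores are below $q$, so the threshold is $q$. To hold $m$ lower witnesses, the policy must have completed all $2m-1$ hard pools. Thus $T\ge(2m-1)(q-1)$, whereas $W=k-m+mq$. Let $q\to\infty$.

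*Part 2.* Take $k-s$ easy pools and $m+s-1$ hard pools. A uniformly random set of $s$ hard pools is marked. Each marked pool has a positive at rank $q$, and all other hard verdicts are negative.

The threshold is $q$, and the policy must find all $s$ marked pools. In any adaptive order, the answers at rank $q$ of the hard pools form a uniformly random arrangement. The expected number of such queries is therefore at least

$$
s+(m-1)\frac s{s+1}=s\Big(1+\frac{m-1}{s+1}\Big).
$$

A prefix policy pays $q$ for each of them. If $k<m$, take $q=1$, so that $W=s$. If $k\ge m$, then $W=k-m+sq$, and we let $q\to\infty$.

*Part 3.* Put $r=\lfloor\varphi m\rfloor$, so that $m\le r\le k-1$, and let $q\ge2$. Take $k-1-r$ easy pools and $r+m$ hard pools. Every hard pool has a positive at rank $q$. Place $r$ labeled *decoys* in distinct hard pools, uniformly at random. Give each decoy one more positive, at an independent uniform rank in $\{1,\ldots,q-1\}$. All other hard verdicts are negative.

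Exactly $m$ scores equal $q$ and the rest are smaller, so the threshold is $q$. The policy must spend at least $q-1$ queries on each of those $m$ pools.

Fix one decoy, and condition on the locations and extra positives of all the others. This leaves $m+1$ hard pools. The fixed decoy's extra positive is uniform over their $(m+1)(q-1)$ cells below rank $q$.

Consider the table with this extra positive deleted. That table is determined by the conditioning, and its threshold is still $q$. On it, the policy must complete at least $m$ of the $m+1$ pools. Suppose the extra positive is the $j$th cell below rank $q$ that this run queries in one of those completed pools. The actual run agrees with this run until it queries that cell, so it spends at least $j$ queries on the decoy.

Averaging over the cells shows that each decoy costs at least $\frac m{m+1}\cdot\frac q2$ in expectation. Hence

$$
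\mathbb E[T]\ge m(q-1)+\frac{rm}{m+1}\cdot\frac q2 .
$$

To bound $W$, let $D$ be the $m$ pools of score $q$. Let $A$ consist of $D$, the easy pools, and the $r-m+1$ decoys of smallest score. Each decoy score can be written as $\lceil(q-1)U\rceil$ with $U$ uniform on $(0,1)$. The $j$th smallest therefore has mean at most $1+qj/(r+1)$, and

$$
\mathbb E[W]\le k-m+mq+q\,\frac{(r-m+1)(r-m+2)}{2(r+1)} .
$$

Letting $q\to\infty$ and using $r=\varphi m+O(1)$ gives

$$
\rho\ \ge\ \frac{m+\dfrac{rm}{2(m+1)}}{m+\dfrac{(r-m+1)(r-m+2)}{2(r+1)}}\ \ge\ \frac{1+\varphi/2}{1+\varphi^{-3}/2}-O(1/m)\ =\ \varphi-O(1/m).
$$

The last equality follows from $\varphi^{-3}=2\varphi^{-1}-1$. ∎
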